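# ROUNDING, WELL-POSEDNESS, AND RANDOM LATTICES IN LINEAR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear semi-infinite programming problem in $\mathbb R^n$ whose constraint coefficients are rounded to the nearest multiples of $h$, the objective being kept exact. Suppose that the problem is solvable and satisfies the strong Slater condition and an irrationality condition on the tangents to its coefficient set. Then rounding is, to first order, the worst perturbation of the constraints of its size: the optimal value $v$ becomes $v_h=v+Kh+o(h)$, with an explicit $K>0$. Moreover, the rounded problems are Hadamard well posed for small $h$ even if the original one is not, and their solutions approach the optimal solutions of least $\ell_1$-norm. We find the next term for nondegenerate $\mathcal C^2$ problems whose index set is a $d$-manifold, $1\le d\le n$, near the active indices. For almost all first-order data at these indices, $(v+Kh-v_h)/h^{(2n+2)/(2n+2-d)}$ has a limit distribution as the number of retained digits grows. This is the law of the optimal value of a concave program built from random lattices. It is concentrated on $]0,+\infty[$ and has a power tail of exponent $n+1-d/2$.

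**1. Introduction.** Let $T$ be an arbitrary nonempty set, and let

$$\pi:\quad \text{Inf }\{c'x\mid a_t'x\ge b_t,\ t\in T\}$$

be a *linear semi-infinite programming problem* (LSIP) in $\mathbb R^n$, with $c\neq 0_n$. We put $m:=n+1$, $p_t:=(a_t;b_t)\in\mathbb R^m$, and $P:=\{p_t,\ t\in T\}$. The feasible set, the optimal set, and the optimal value of $\pi$ are $F$, $F^*$, and $v=\vartheta(\pi)$.

Cánovas, López, Parra, and Todorov [5] studied the stability of $\pi$ for the extended distance

$$\delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|_\infty,\ \sup_{t\in T}\|p^1_t-p_t\|_\infty\Big\}.$$

One of their motivations was that coefficients get rounded in computations. Their setting fits this purpose because it requires no continuity in $t$, a property that rounding destroys. However, their theory treats all the perturbations of a given size alike. Here we ask what rounding itself does.

Given $h>0$, let $[p]_h$ be the result of replacing each coordinate of $p$ by a nearest multiple of $h$, ties being broken arbitrarily. The *rounded problem* $\pi_h$ has objective $c$ and coefficients $[p_t]_h$, and its associated elements are $F_h$, $F_h^*$, and $v_h$. Clearly $\delta(\pi_h,\pi)\le h/2$, and $\pi_h$ is an ordinary linear program when $P$ is bounded.

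One might expect the rounding errors to push $v_h$ sometimes up and sometimes down. With a continuum of constraints, however, nearly every possible error can occur next to each active constraint, and only the most restrictive one counts. Section 3 proves this under a *nonresonance* condition. Section 4 draws the consequences for solvable problems that also satisfy the strong Slater condition. Theorem 4.1 shows that $v_h=v+Kh+o(h)$, where $Kh$ is the worst-case increase, and that rounding selects the optimal solutions of least $\ell_1$-norm. The set $F^*$ may be unbounded, and $\pi$ need not be well posed.

Sections 5 and 6 contain the main result, Theorem 6.3. It concerns nondegenerate $\mathcal C^2$ problems with solution $x^*$, whose index set is a $d$-manifold near the active indices, $1\le d\le n$. For almost all first-order data at these indices, and $x_h\in F_h^*$,

$$v_h\approx v+Kh-\varepsilon^2\Phi,\qquad x_h\approx x^*+\varepsilon\,\xi^*,\qquad \varepsilon:=h^{(n+1)/(2n+2-d)},$$

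in the sense of limit distributions along $h=\beta^{-r}$, $r=1,2,\dots$, for a fixed base $\beta>1$. Here $\Phi>0$ and $\xi^*$ are the value and the solution of a concave program defined by random lattices. For instance, when a linear function is minimized on a typical ellipse, the second term of the value has order $h^{6/5}$ and the solution moves by $h^{3/5}$. Table 6.1 gathers the results, and section 7 gives examples.

We know of no earlier asymptotic analysis of $\pi_h$. When the strong Slater condition holds and $F^*$ is nonempty and bounded, [5] gives $v_h-v=O(h)$, and [6] provides an explicit constant. Under quadratic growth, general perturbation theory gives $x_h-x^*=O(h^{1/2})$ [4]. The finer expansions in [4] need a direction of perturbation, whereas $([p_t]_h-p_t)/h$ has in general no limit. The rates in [19] concern the discretization of $T$, which relaxes the problem and leaves the retained coefficients exact. The antecedents of our methods are discussed after the corresponding proofs.

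**2. Preliminaries.** We write $\hat x:=(x;-1)$, so that the constraints read $p_t'\hat x\ge0$ and $\|\hat x\|_1=1+\|x\|_1$. The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,\dots$ are the coordinate vectors.

A point $x$ is an *SS element* of $\pi$ if $\inf_t p_t'\hat x>0$, and the *strong Slater* (SS) *condition* means that such a point exists. A solvable problem $\pi$ is *Hadamard well posed* (Hwp) if, for every $x^*\in F^*$ and every sequence $\pi_r\to\pi$ of problems with finite values, there are points $x^r\to x^*$, feasible for $\pi_r$, with $(c^r)'x^r-\vartheta(\pi_r)\to0$. We use two facts from [5, Thm. 3.1, Lem. 4.1, and Thm. 4.3].

- If the SS condition holds and $F^*$ is nonempty and bounded, then $\pi$ is Hwp and all the problems close to $\pi$ are solvable.
- If $\pi$ is Hwp, the restriction of $\vartheta$ to the problems with finite value is continuous at $\pi$.

Let $X_0$ be the space of lattices of covolume one in $\mathbb R^m$, and $\mu_0$ its unique $SL_m(\mathbb R)$-invariant probability measure. Let $X$ be the space of *affine lattices* $\Gamma+q$, with $\Gamma\in X_0$ and $q\in\mathbb R^m$. We call $\Gamma$ the *linear part*. The projection $X\to X_0$ is proper, and convergence in $X$ implies Painlevé–Kuratowski convergence. A *random affine lattice* is obtained by drawing $\Gamma$ from $\mu_0$ and then $q$ uniformly from $\mathbb R^m/\Gamma$. Its law is invariant under volume-preserving affine maps. We need three classical facts.

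(L1) A subset of $X_0$ is relatively compact if the nonzero vectors of its lattices are bounded away from zero (Mahler; see [2]).

(L2) Every unbounded subgroup of $SL_m(\mathbb R)$ acts ergodically on $(X_0,\mu_0)$ (Moore; see [2]).

(L3) A random affine lattice misses a Borel set of volume $V$ with probability at most $1/V$. It misses an ellipsoid of large volume $V$ with probability at least $\gamma_m/V$, where $\gamma_m>0$.

The first bound in (L3) is Chebyshev's inequality, since by Siegel's formula [18] the number of lattice points in the set has mean $V$ and variance $V$. For the second, it suffices to consider the ball of radius $R$ centered at zero. The dual of $\Gamma$ contains a vector $y\ne0_m$ with $\|y\|\le 1/(4R)$ with probability at least a constant times $R^{-m}$ [13, sect. 7]. The ball is then missed whenever $\operatorname{dist}(y'q,\mathbb Z)>1/4$, which has probability $1/2$.

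**3. Feasible set of the rounded problem.** We say that $p\in\operatorname{cl}(P)$ is *nonresonant* if there is $w\in\mathbb R^m$, with rationally independent coordinates, such that

$$\operatorname{dist}(p+\tau w,P)=o(|\tau|)\quad\text{as }\tau\to0\text{ from both sides}.$$

Suppose, for example, that $t\mapsto p_t$ is differentiable at an interior point $t_0$ of $T\subset\mathbb R^d$, with Jacobian $J$. If $q'J\ne0$ for every nonzero $q\in\mathbb Z^m$, then $p_{t_0}$ is nonresonant: take $w=Js$ with $s$ outside countably many hyperplanes.

LEMMA 3.1. *Let $p$ be nonresonant and $0<\eta<1$. For all sufficiently small $h$,*

$$p'\hat x\ \ge\ (1-\eta)\,\frac h2\,(1+\|x\|_1)\quad\text{for every }x\in F_h .$$

*Proof.* By Kronecker's theorem and compactness, there is $R$ such that every point of $\mathbb R^m/\mathbb Z^m$ lies at Chebyshev distance less than $\eta/8$ from $\{\tau w\mid 0\le\tau\le R\}$. The same then holds for $-w$. Take $h$ so small that, for every $|\tau|\le R$, some $t\in T$ satisfies

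$$(3.1)\qquad \|p_t-p-h\tau w\|_\infty<h\eta/8 .$$

Given $x\in F_h$, choose $e\in\mathbb R^m$ with $\|e\|_\infty=\frac12-\frac\eta4$ and $e'\hat x=-(\frac12-\frac\eta4)\|\hat x\|_1$. There are $q\in h\mathbb Z^m$ and $|\tau|\le R$, with $\tau w'\hat x\le0$, such that

$$\|q-p-h\tau w-he\|_\infty<h\eta/8 .$$

With $t$ as in (3.1) we get $\|q-p_t\|_\infty<h/2$, so that $q=[p_t]_h$. Hence

$$0\le q'\hat x\le p'\hat x-h\Big(\frac12-\frac{3\eta}8\Big)\|\hat x\|_1.\qquad\square$$

COROLLARY 3.2. *If $0_m$ is a convex combination of nonresonant points, then $F_h=\emptyset$ for all sufficiently small $h$.*

*Proof.* For $x\in F_h$, the same combination of the inequalities in Lemma 3.1 would give $0>0$. $\square$

**4. Optimal value and well-posedness.** In this section $\pi$ is solvable and satisfies the SS condition. The function

$$\varphi(\rho):=\inf\{c'x\mid p_t'\hat x\ge\rho,\ t\in T\}$$

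is convex, nondecreasing, and finite near $0$. Let $L$ be its right derivative at $0$. Our hypothesis is the following.

(N) There are nonresonant points $p^1,\dots,p^k$ and scalars $\lambda_j>0$ such that

$$(4.1)\qquad \sum_j\lambda_jp^j=(c;v),\qquad \sum_j\lambda_j=L .$$

When $P$ is bounded, a representation (4.1) with points of $\operatorname{cl}(P)$ always exists, so (N) only asks that its points be nonresonant. Indeed, $c'x-L\rho\ge v$ is a consequence of the system $\{p'\hat x\ge\rho,\ p\in\operatorname{cl}(P)\}$ in the variables $(x,\rho)$. This system has a compact coefficient set and a Slater point. Thus every consequence that is tight at some solution is a finite nonnegative combination of its inequalities [11, Chap. 5].

THEOREM 4.1. *Let $\pi$ be solvable and satisfy the SS condition and* (N). *Put*

$$\nu:=\min_{x\in F^*}\|x\|_1,\qquad K:=\tfrac12L(1+\nu).$$

*Then $K>0$, and the following statements hold as $h\to0$:*

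i. *$v_h=v+Kh+o(h)$. The supremum of $\vartheta(\pi_1)$ over all the problems $\pi_1$ with objective $c$ and $\delta(\pi_1,\pi)\le h/2$ has the same expansion.*

ii. *For small $h$, $\pi_h$ satisfies the SS condition and $F_h^*$ is nonempty and bounded. In particular, $\pi_h$ is Hwp.*

iii. *If $x_h\in F_h$ and $c'x_h\le v_h+o(h)$, the distance from $x_h$ to $\{x\in F^*\mid\|x\|_1=\nu\}$ tends to zero.*

*Proof.* Since $c\neq0_n$, (4.1) gives $L>0$. Fix $0<\eta<1$. By Lemma 3.1 and (4.1), for small $h$,

$$(4.2)\qquad c'x\ \ge\ v+(1-\eta)\frac{Lh}2(1+\|x\|_1)\quad\text{for every }x\in F_h .$$

Take $x^0\in F^*$ with $\|x^0\|_1=\nu$. By the definition of $L$, there are $\rho_0>0$ and $y$ such that $p_t'\hat y\ge\rho_0$ for all $t$ and $c'y\le v+(L+\eta)\rho_0$. Put

$$\rho:=\frac h2(1+\nu+\eta),\qquad x:=x^0+\frac{\rho}{\rho_0}(y-x^0).$$

For small $h$ we have $p_t'\hat x\ge\rho>\frac h2\|\hat x\|_1$ for all $t$. So $x$ is an SS element of every $\pi_1$ with $\delta(\pi_1,\pi)\le h/2$. Also $c'x\le v+(L+\eta)\rho$. As $\eta$ is arbitrary, the supremum in statement i is at most $v+Kh+o(h)$, and so is $v_h$.

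In particular, $\pi_h$ satisfies the SS condition. Its sublevel sets are bounded by (4.2), and statement ii follows.

Let $x_h$ be as in statement iii. The upper bound for $v_h$ and (4.2) give $\limsup\|x_h\|_1\le\nu$. Every cluster point $\bar x$ of $x_h$ belongs to $F$ and satisfies $c'\bar x\le v$. Hence $\bar x\in F^*$ and $\|\bar x\|_1=\nu$, which proves iii. Finally, take $x_h\in F_h^*$. Then $\|x_h\|_1\to\nu$, and (4.2) yields $v_h\ge v+Kh-o(h)$. $\square$

The term $\frac h2(1+\|x\|_1)$ is familiar from the robust counterpart of a constraint under interval uncertainty [3]. The selection of optimal solutions by a small penalty is also classical (see [14]). Theorem 4.1 shows that plain rounding produces both effects.

**5. Reduction to a lattice problem.** From now on $T$ is a compact Hausdorff space, $t\mapsto p_t$ is continuous, and $1\le d\le n$. Let $x^*\in F$, and put $z:=(x^*;-1)$ and $g(t):=z'p_t$. We call $\pi$ *regular* if $g$ vanishes at exactly $k$ points $t_1,\dots,t_k$ and, with $p^j=(a^j;b^j):=p_{t_j}$, the following conditions hold.

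(R1) The vectors $a^j$ are linearly independent, and $c=\sum_j\lambda_ja^j$ with all $\lambda_j>0$.

(R2) Around each $t_j$ there is a chart of $T$ onto an open subset of $\mathbb R^d$, sending $t_j$ to $0_d$, in which $p$ is of class $\mathcal C^2$. The Hessian $H_j$ of $g$ at $0_d$ is positive definite.

(R3) Let $A_j$ be the $n\times d$ Jacobian of $a$ at $t_j$, and $E:=\{\xi\in\mathbb R^n\mid (a^j)'\xi=0\text{ for all }j\}$. No nonzero $\xi\in E$ satisfies $A_j'\xi=0_d$ for all $j$.

(R4) No coordinate of $x^*$ is zero, and the first $d$ rows of each $A_j$ are linearly independent.

Conditions (R1)–(R3) are the usual hypotheses of the local reduction approach [12], and (R4) is a general position requirement. They imply the SS condition, $F^*=\{x^*\}$, and $L=\sum_j\lambda_j$. In particular, $F_h^*\ne\emptyset$ for small $h$. We put $\kappa:=\|z\|_1/2$ and $K:=L\kappa$, in agreement with Theorem 4.1.

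After a linear change of each chart we have $A_j=\binom{I}{B_j}$. In that chart we write

$$p(s)=p^j+J_js+Q_j(s)+o(\|s\|^2),$$

with $Q_j$ quadratic. Then $z'J_j=0$ and $z'Q_j(s)=\frac12s'H_js$. We split $w\in\mathbb R^m$ into blocks $w_{(1)},w_{(2)},w_{(3)}$ of sizes $d$, $n-d$, $1$, and define

$$N_jw:=\big(w_{(2)}-B_jw_{(1)};\ z'w\big)\in\mathbb R^{m-d},\qquad M_jw:=(w_{(1)};N_jw).$$

The map $N_j$ is onto, its kernel is the range of $J_j$, and $\det M_j=-1$.

The rounding error that most reduces the slack at $x^*$ is $h\omega$, where $\omega_i:=-\frac12\operatorname{sign}z_i$. We have $z'\omega=-\kappa$, and the cube $[-\frac12,\frac12]^m$ is contained in $\omega+Z$, where

$$Z:=\{f\in\mathbb R^m\mid z_if_i\ge0\text{ for all }i\}.$$

Let $\varepsilon:=h^{m/(2m-d)}$, and note that $\varepsilon^2=o(h)$ and $h=o(\varepsilon)$. We magnify the grid around $p^j+h\omega$ by setting

$$(5.1)\qquad \Lambda_j(h):=\Big\{\big(\varepsilon^{-1}w_{(1)};\ \varepsilon^{-2}N_jw\big)\ \Big|\ w\in h\mathbb Z^m-p^j-h\omega\Big\}.$$

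Its covolume is $h^m\varepsilon^{-(2m-d)}=1$, so $\Lambda_j(h)\in X$. In the limit, the grid points that arise from rounding will be those in

$$\Omega_j:=\big\{\big(s;\ N_j(Q_j(s)+f)\big)\mid s\in\mathbb R^d,\ f\in Z\big\}.$$

Since $N_jZ$ is a polyhedral cone with nonempty interior, $\Omega_j$ is closed and its boundary has measure zero. Its interior is obtained by taking $f\in\operatorname{int}(Z)$.

Let $\ell(y)$ denote the last coordinate of $y$. For $\Lambda=(\Lambda_1,\dots,\Lambda_k)\in X^k$ and $\xi\in\mathbb R^n$, define

$$\psi_j(\xi):=\min\{\ell(y)+\xi'A_js\mid (s;y)\in\Lambda_j\cap\Omega_j\},\qquad \Psi:=\sum_j\lambda_j\psi_j .$$

The *lattice problem* is

$$(5.2)\qquad \Phi(\Lambda):=\max_{\xi\in E}\Psi(\xi),$$

and $\Xi(\Lambda)$ denotes its optimal set.

LEMMA 5.1. *Let $\pi$ be regular and $\Lambda\in X^k$. Each $\psi_j$ is finite and concave, and is locally the minimum of finitely many affine functions. The set $\Xi(\Lambda)$ is nonempty and compact.*

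*Proof.* By (R2) and (R4), there is $\gamma>0$ such that, on $\Omega_j$,

$$(5.3)\qquad \ell(y)=\tfrac12s'H_js+z'f\ge\gamma(\|s\|^2+\|f\|).$$

So the sublevel sets of $\ell(y)+\xi'A_js$ in $\Omega_j$ are bounded, uniformly for bounded $\xi$.

For any $s^0$ and $R$, the interior of $\Omega_j$ contains a ball of radius $R$ centered at some point $(s^0;y)$. Hence every point of $\mathbb R^d$ lies within a fixed distance of the $s$-component of a point of $\Lambda_j\cap\operatorname{int}(\Omega_j)$. The assertions on $\psi_j$ follow.

Let $\xi\in E\setminus\{0_n\}$. For each $j$, there is a point of $\Lambda_j\cap\operatorname{int}(\Omega_j)$ with $\xi'A_js\le0$. By (R3), the inequality can be made strict for some $j$. Therefore $\Psi(\tau\xi)\to-\infty$ as $\tau\to+\infty$, and the concave function $\Psi$ has compact superlevel sets in $E$. $\square$

THEOREM 5.2. *Let $\pi$ be regular and $x_h\in F_h^*$. Let $h\to0$ along a sequence for which $\Lambda_j(h)\to\Lambda_j$ in $X$ for every $j$. Then:*

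i. *$(v+Kh-v_h)/\varepsilon^2$ and $(x_h-x^*)/\varepsilon$ are bounded.*

ii. *If $\Lambda_j\cap\operatorname{bd}(\Omega_j)=\emptyset$ for every $j$, the first quotient converges to $\Phi(\Lambda)$, and the cluster points of the second belong to $\Xi(\Lambda)$.*

iii. *If $\lambda^h$ is a dual optimal solution of the linear program $\pi_h$, then $K_h:=\frac12\|\lambda^h\|_1(1+\|x_h\|_1)$ satisfies $K_hh=Kh+o(\varepsilon^2)$.*

*Proof.* Choose compact chart neighborhoods $T_j$ of the points $t_j$ on which $g(s)\ge\gamma\|s\|^2$ and $\|a(s)-a^j\|\le C\|s\|$, for some positive $\gamma$ and $C$. Define the concave functions

$$\psi_j^h(\xi):=\min_{t\in T_j}\ \varepsilon^{-2}\Big\{[p_t]_h'\,(x^*+\varepsilon\xi;-1)+\kappa h-\varepsilon(a^j)'\xi\Big\}.$$

Write the chart coordinate of $t$ as $\varepsilon s$, and write $[p_t]_h=p_t+h\omega+\varepsilon^2f$, so that $f\in Z$. The quantity being minimized equals

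$$(5.4)\qquad \varepsilon^{-2}g(\varepsilon s)+z'f+\varepsilon^{-1}\xi'\big(a(\varepsilon s)-a^j\big)+O(\|\xi\|h/\varepsilon),$$

uniformly in $t$. If $\xi$ is bounded and (5.4) is bounded above, then $s$ and $f$ are bounded.

Let $\psi_j^\circ$ be defined like $\psi_j$, as an infimum over $\Lambda_j\cap\operatorname{int}(\Omega_j)$. We first prove that

$$(5.5)\qquad \psi_j(\xi)\le\liminf\psi_j^h(\xi)\le\limsup\psi_j^h(\xi)\le\psi_j^\circ(\xi).$$

For the last inequality, take $(s;y)\in\Lambda_j$ with $y=N_j(Q_j(s)+f)$ and $f\in\operatorname{int}(Z)$. It is the limit of points $(s_h;y_h)\in\Lambda_j(h)$, which come from vectors $w_h=q_h-p^j-h\omega$ with $q_h\in h\mathbb Z^m$. Choose $f_h\to f$ such that $y_h=N_j(Q_j(s)+f_h)$. Then $w_h-\varepsilon^2(Q_j(s)+f_h)$ lies in the kernel of $N_j$, so it equals $\varepsilon J_j\tilde s_h$ for some $\tilde s_h$. Its first $d$ coordinates show that $\tilde s_h\to s$. By Taylor's formula,

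$$q_h-p(\varepsilon\tilde s_h)=h\omega+\varepsilon^2(f+o(1)).$$

Since $f\in\operatorname{int}(Z)$ and $\varepsilon^2=o(h)$, this vector has Chebyshev norm less than $h/2$ for small $h$. Thus $q_h=[p(\varepsilon\tilde s_h)]_h$, and the corresponding value of (5.4) tends to $\ell(y)+\xi'A_js$.

For the first inequality, take indices attaining $\psi_j^h(\xi)$. By the bound just proved, their pairs $(s,f)$ are bounded. The point of $\Lambda_j(h)$ associated with $[p_t]_h$ is $(s;N_j(Q_j(s)+f))+o(1)$. Along any subsequence on which $(s,f)$ converges, it tends to a point $(\bar s;\bar y)\in\Lambda_j\cap\Omega_j$, and (5.4) tends to $\ell(\bar y)+\xi'A_j\bar s$. This proves (5.5).

A pointwise bounded sequence of concave functions on $\mathbb R^n$ has a locally uniformly convergent subsequence [17, Thm. 10.9]. It suffices to prove the theorem along such subsequences, so we assume that $\psi_j^h\to\tilde\psi_j$ locally uniformly, with $\psi_j\le\tilde\psi_j\le\psi_j^\circ$. Put $\tilde\Psi:=\sum_j\lambda_j\tilde\psi_j$. By the proof of Lemma 5.1, the set $\tilde\Xi$ of maximizers of $\tilde\Psi$ on $E$ is nonempty and compact. Under the hypothesis of ii, $\tilde\Psi=\Psi$.

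Call $\xi$ *$h$-feasible* if $x^*+\varepsilon\xi\in F_h$. Put

$$u_j^h(\xi):=\frac{\varepsilon(a^j)'\xi-\kappa h}{\varepsilon^2},\qquad G_h(\xi):=\frac{c'(x^*+\varepsilon\xi)-v-Kh}{\varepsilon^2}=\sum_j\lambda_ju_j^h(\xi).$$

Outside the sets $T_j$ the function $g$ is bounded away from zero. So, for bounded $\xi$ and small $h$, the corresponding rounded constraints hold strictly, and $\xi$ is $h$-feasible if and only if

$$(5.6)\qquad u_j^h(\xi)\ge-\psi_j^h(\xi),\quad j=1,\dots,k .$$

This has two consequences.

(a) *Every $\xi\in E$ is a limit of $h$-feasible points $\xi_h$ with $G_h(\xi_h)\to-\tilde\Psi(\xi)$.* Given $\rho>0$, use (R1) to solve the equations $u_j^h(\xi_h)=\rho-\tilde\psi_j(\xi)$ with $\xi_h-\xi\in E^\perp$. Then $\xi_h-\xi=O(h/\varepsilon+\varepsilon)$, and (5.6) holds for small $h$. Now let $\rho$ tend to zero slowly enough.

(b) *If $h$-feasible points $\xi_h$ converge to $\xi$ and $G_h(\xi_h)$ is bounded above, then $\xi\in E$ and $\liminf G_h(\xi_h)\ge-\tilde\Psi(\xi)$.* The inequality follows from (5.6). Each $u_j^h(\xi_h)$ is bounded below by (5.6), and hence above, since all $\lambda_j>0$. Thus $(a^j)'\xi_h=\kappa h/\varepsilon+O(\varepsilon)\to0$.

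Take $\xi^0\in\tilde\Xi$, let $\xi^0_h\to\xi^0$ be given by (a), and put $\xi_h^*:=(x_h-x^*)/\varepsilon$. Let $R$ exceed the diameter of $\tilde\Xi$, and suppose that $\|\xi_h^*-\xi_h^0\|>R$ along a subsequence. The point of the segment $[\xi_h^0,\xi_h^*]$ at distance $R$ from $\xi_h^0$ is $h$-feasible, and $G_h$ does not exceed $G_h(\xi_h^0)$ there. By (b), these points cluster at an element of $\tilde\Xi$ at distance $R$ from $\xi^0$, which is impossible.

Hence $\xi_h^*$ is bounded. By (a) and (b), its cluster points lie in $\tilde\Xi$, and $G_h(\xi_h^*)\to-\max_E\tilde\Psi$. This proves i and ii.

Finally, a rounded constraint that is active at $x_h$ attains some $\psi_j^h(\xi_h^*)$. Its $s$ is therefore bounded, and its gradient is $a^j+O(\varepsilon)$. Choose $y$ with $(a^j)'y=1$ for all $j$. Dual feasibility and complementarity give $L=c'y=\|\lambda^h\|_1(1+O(\varepsilon))$. So $K_h=K+O(\varepsilon)$, and iii follows because $h\varepsilon=o(\varepsilon^2)$. $\square$

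By statements i and iii, the number $v_h-K_hh$ approximates $v$ along such a sequence with error $O(\varepsilon^2)$. It is computed from the rounded data alone, and its error is of smaller order than their precision $h$.

Write $J_j=\binom{I}{Y_j}$. The matrix $Y_j$ is *badly approximable* if $\|q\|^d\operatorname{dist}(Y_jq,\mathbb Z^{m-d})^{m-d}$ is bounded away from zero for nonzero $q\in\mathbb Z^d$.

COROLLARY 5.3. *If $\pi$ is regular and every $Y_j$ is badly approximable, then, as $h\to0$ through all positive values, $v_h=v+Kh+O(\varepsilon^2)$ and $x_h=x^*+O(\varepsilon)$ for $x_h\in F_h^*$.*

*Proof.* We follow Dani [8]. The linear part of $\Lambda_j(h)$ consists of the vectors $(s;y)=(h\varepsilon^{-1}q_{(1)};h\varepsilon^{-2}N_jq)$, $q\in\mathbb Z^m$. If $q_{(1)}\ne0_d$, then $\|s\|^d\|y\|^{m-d}=\|q_{(1)}\|^d\|N_jq\|^{m-d}$ is bounded away from zero. If $q_{(1)}=0_d$ and $q\neq0_m$, so is $\|y\|$, for $h\le1$. By (L1), the affine lattices $\Lambda_j(h)$ stay in a compact set, and Theorem 5.2 i applies. $\square$

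The choice of $\varepsilon$ rests on the principle that a region should be magnified until it has the volume of one lattice cell. This principle governs the integer hulls of smooth convex bodies [1], [16]. For $d=n$, our ratio $\varepsilon^2/h=h^{(m-1)/(m+1)}$ is the order obtained in [16] for the expected loss of mean width.

**6. The limit law.** The *contact data* of a regular problem are

$$\theta:=\big(x^*,(a^j,B_j)_{j=1}^k\big)\in\Theta:=\mathbb R^n\times\big(\mathbb R^n\times\mathbb R^{(n-d)\times d}\big)^k .$$

These are free parameters. Indeed, take a small $\mathcal C^2$ function $e$, supported in the charts, with values in $\mathbb R^n$. Adding $(e(t);e(t)'x^*)$ to $p_t$ and $\sum_j\lambda_je(t_j)$ to $c$ leaves $g$ unchanged and moves the pairs $(a^j,B_j)$ at will. Adding $a_t'y$ to $b_t$ translates $x^*$ by $y$. So the contact data of regular problems form an open subset of $\Theta$.

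We have $b^j=(a^j)'x^*$ and $\mathbb Z^m-\omega=\mathbb Z^m+(\frac12,\dots,\frac12)'$. Thus (5.1) depends only on $h$ and $\theta$, and defines a point $\Lambda(h,\theta)\in X^k$ for every $\theta\in\Theta$.

If $d<n$, let $\mu$ be the law of $k$ independent random affine lattices. If $d=n$, let $\mu$ be the law of $k$ independent uniform translates of a single lattice drawn from $\mu_0$. Fix a base $\beta>1$, put $h_r:=\beta^{-r}$, and let $\varepsilon_r$ be the corresponding value of $\varepsilon$. The *limit distribution* of a sequence is the weak limit, as $R\to\infty$, of the empirical measures of its first $R$ terms.

LEMMA 6.1. *For almost every $\theta\in\Theta$, the sequence $\Lambda(h_r,\theta)$ has limit distribution $\mu$.*

*Proof.* We begin with the linear parts. That of $\Lambda_j(h_r)$ is $D^rM_j\mathbb Z^m$, where

$$D:=\operatorname{diag}\big(h_1\varepsilon_1^{-1}I_d,\ h_1\varepsilon_1^{-2}I_{m-d}\big)\in SL_m(\mathbb R).$$

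By (L2) and Birkhoff's theorem, $D^rM\mathbb Z^m$ has limit distribution $\mu_0$ for almost every $M\in SL_m(\mathbb R)$. Almost every $M$ factors as $M^+U(Y)$, where $M^+$ is block upper triangular and

$$U(Y):=\begin{pmatrix}I&0\\-Y&I\end{pmatrix}.$$

Since $D^rM^+D^{-r}$ converges in $SL_m(\mathbb R)$, this property of $M$ depends only on $Y$. By Fubini's theorem, it holds for $U(Y)$ for almost every $Y$.

Now $M_j$ is $U(Y_j)$ multiplied on the left by a block diagonal matrix of determinant $-1$, which commutes with $D$ and preserves $\mu_0$. The map $\theta\mapsto Y_j=\binom{B_j}{(x^*)'A_j}$ is a submersion. So, for almost every $\theta$, each of the $k$ linear parts has limit distribution $\mu_0$. For such $\theta$, every weak-$*$ cluster point $\tilde\mu$ of the empirical measures of $\Lambda(h_r,\theta)$ is a probability measure under which each linear part has law $\mu_0$.

Next we show that, for almost every $\theta$, these cluster points are invariant under the following flows $W^\tau$, which act on the $j$th component of $X^k$ only:

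- the translation by $\tau e_1$;
- when $d<n$, the shear $I+\tau e_{d+1}e_1'$.

In the first case let $\theta_\tau$ be obtained by replacing $a^j$ with $a^j-\tau A_je_1$. In the second, subtract $\tau$ from the $(1,1)$ entry of $B_j$. Both flows $\theta\mapsto\theta_\tau$ preserve Lebesgue measure, and (5.1) gives

$$\Lambda(h,\theta_\tau)=W^{\tau/\varepsilon}\Lambda(h,\theta).$$

Fix $\theta$, a rational $\rho$, and a smooth function $\chi$ with compact support in $X^k$. The functions $\chi_r(\tau):=\chi(\Lambda(h_r,\theta_\tau))$ are uniformly bounded and have Lipschitz constants $O(1/\varepsilon_r)$. Put

$$\Delta_r(\tau):=\chi_r(\tau+\rho\varepsilon_r)-\chi_r(\tau)=\chi\big(W^\rho\Lambda(h_r,\theta_\tau)\big)-\chi\big(\Lambda(h_r,\theta_\tau)\big).$$

For $r\le l$, a change of variable gives

$$\int_0^1\Delta_r\Delta_l\,d\tau=\int_0^1\big(\Delta_r(\tau-\rho\varepsilon_l)-\Delta_r(\tau)\big)\chi_l(\tau)\,d\tau+O(\varepsilon_l)=O(\varepsilon_l/\varepsilon_r).$$

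Since $\varepsilon_r$ decreases geometrically, the mean square of $R^{-1}\sum_{r\le R}\Delta_r$ is $O(1/R)$. So these averages tend to zero for almost every $\tau\in[0,1]$ when $R$ runs through the squares. By boundedness, the same holds when $R$ runs through all the positive integers. By Fubini's theorem, the averages at $\tau=0$ tend to zero for almost every $\theta$. Taking all rational $\rho$ and a countable dense family of functions $\chi$ proves the invariance.

It remains to identify $\tilde\mu$. For $\mu_0$-almost every $\Gamma$, no nonzero vector of the dual lattice is orthogonal to $e_1$, so the translation flow on $\mathbb R^m/\Gamma$ is uniquely ergodic. Averaging along the $j$th translation flow shows that the $\tilde\mu$-integral of a test function is unchanged when the function is averaged over all the translates of $\Lambda_j$. Doing this for every $j$, we see that the translations are independent and uniform, given the linear parts.

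If $d=n$, the matrices $M_j$ coincide, and so $\tilde\mu=\mu$. If $d<n$, let $\chi$ be a bounded continuous function of the $j$th linear part, and $\bar\chi$ a bounded continuous function of the other linear parts. In $\int\chi\bar\chi\,d\tilde\mu$ we may replace $\chi$ by its time averages along the shear. By (L2), these converge in $L^1(\mu_0)$ to $\int\chi\,d\mu_0$. Hence the linear parts are independent, and again $\tilde\mu=\mu$. $\square$

LEMMA 6.2. *Let $\pi$ be regular, and let $\Lambda$ have law $\mu$.*

i. *Almost surely, $\Lambda_j\cap\operatorname{bd}(\Omega_j)=\emptyset$ for every $j$, and $\Phi(\Lambda)>0$.*

ii. *Almost surely, $\Xi(\Lambda)$ is a singleton $\{\xi^*(\Lambda)\}$, and $\xi^*(\Lambda)\ne0_n$ unless $E=\{0_n\}$.*

iii. *With $\alpha:=m-d/2$, there are positive $C_1,C_2$ such that $C_1\tau^{-\alpha}\le\mu\{\Phi>\tau\}\le C_2\tau^{-\alpha}$ for all large $\tau$.*

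*Proof.* For i and ii we fix the linear parts $\Gamma_j$ and write $\Lambda_j=\Gamma_j+q^j$, $q:=(q^1,\dots,q^k)$.

i. The set $\operatorname{bd}(\Omega_j)-\Gamma_j$ is null, so almost every $q^j$ avoids it. By (5.3), $\ell(y)$ is positive on $\Omega_j$ except at the origin, which is a boundary point. Hence $\Phi\ge\Psi(0_n)>0$.

ii. We may assume that $E\ne\{0_n\}$. Let $\xi\in\Xi(\Lambda)$, and let $S_j$ be the finite set of $s$-components of the points attaining $\psi_j(\xi)$. The superdifferential of $\Psi|_E$ at $\xi$ contains zero and is the polytope

$$(6.1)\qquad \operatorname{pr}_E\sum_j\lambda_jA_j\operatorname{conv}(S_j),$$

where $\operatorname{pr}_E$ is the orthogonal projection onto $E$. If zero is not in its interior in $E$, then zero belongs to a face of dimension less than $\dim E$. Such a face has the form (6.1) with nonempty subsets of the $S_j$.

There are countably many choices of finite subsets of the $\Gamma_j$. For each choice, the associated polytope (6.1) is a fixed polytope translated by $\operatorname{pr}_E\sum_j\lambda_jA_jq^j_{(1)}$. By (R3), this linear function of $q$ maps onto $E$. So, for almost every $q$, no such polytope of dimension less than $\dim E$ contains zero.

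Then zero is interior to (6.1), and $\xi$ is the only maximizer. In addition, some $S_j$ has at least two elements. For $\xi=0_n$ this would require a nonzero vector of $\Gamma_j$ with last coordinate zero, an event of $\mu_0$-measure zero.

iii. Let $\Omega_j(\tau):=\{(s;y)\in\Omega_j\mid\ell(y)\le\tau\}$. This is the image of the compact set $\Omega_j(1)$ under $(s;y)\mapsto(\tau^{1/2}s;\tau y)$, a map of determinant $\tau^\alpha$. The orthants of $s$ divide it into $2^d$ pieces, each having volume equal to a positive constant times $\tau^\alpha$. If $\Lambda_j$ meets all of them, then $\psi_j\le\tau$ everywhere. By (L3), $\mu\{\Phi>L\tau\}=O(\tau^{-\alpha})$.

Conversely, if $\Lambda_1$ misses $\Omega_1(\tau)$, then $\Phi\ge\lambda_1\psi_1(0_n)>\lambda_1\tau$. This set lies in an ellipsoid whose volume is a constant times $\tau^\alpha$, and (L3) gives the lower bound. $\square$

THEOREM 6.3. *Given $n$, $k$, $1\le d\le n$, and $\beta>1$, there is a Lebesgue null set in $\Theta$ with the following property. If $\pi$ is a regular problem whose contact data lie outside this set, and $x_{h_r}\in F^*_{h_r}$ for large $r$, then the sequence*

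$$(6.2)\qquad \left(\frac{v+Kh_r-v_{h_r}}{h_r^{(2n+2)/(2n+2-d)}},\ \ \frac{x_{h_r}-x^*}{h_r^{(n+1)/(2n+2-d)}}\right)$$

*has a limit distribution, namely, the law of $(\Phi,\xi^*)$ under $\mu$. Almost surely $0<\Phi<+\infty$, and $\xi^*\neq0_n$ if $k<n$. The tail $\mu\{\Phi>\tau\}$ has exact order $\tau^{-(n+1-d/2)}$.*

*Proof.* Take the null set of Lemma 6.1. Pair $\Lambda(h_r,\theta)$ with the vector (6.2), regarded as a point of the one-point compactification of $\mathbb R^{n+1}$. The empirical measures of these pairs are tight. Any of their weak limits has first marginal $\mu$ and is supported on the set of cluster points of the sequence of pairs.

By Theorem 5.2 ii and Lemma 6.2, for $\mu$-almost every $\Lambda$ the only possible cluster point with first component $\Lambda$ is $(\Lambda,(\Phi(\Lambda),\xi^*(\Lambda)))$. This determines the limit. The remaining assertions are contained in Lemmas 5.1 and 6.2. $\square$

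In particular, the first exponent in (6.2) is exact, and so is the second when $k<n$. The first quotient is also unbounded, so the $O(\varepsilon^2)$ estimate of Corollary 5.3 fails for almost all contact data.

The proof accommodates two variations. First, if $c$ is rounded too, Theorem 6.3 holds with $[c]_h'x^*$ in place of $v$, because $G_h(\xi)$ then changes by a linear term of size $O(\|\xi\|h/\varepsilon)$.

Second, there may be additional active indices $t_j$ near which $g(t)\ge\gamma\|p_t-p^j\|$ for some $\gamma>0$. Examples are isolated points of $T$, and endpoints of an interval at which $p$ is differentiable and $g$ has nonzero slope. Include them in (R1) and in the definition of $E$, but not in $\theta$ or in the equations $A_j'\xi=0_d$ of (R3). For these indices, replace $\kappa$ by the bounded quantity

$$\kappa_j(h):=-h^{-1}\min_{t\in T_j}z'[p_t]_h .$$

The minimum defining $\psi_j^h$ is then attained where $\|p_t-p^j\|=O(h)$, so $\psi_j^h=O(h/\varepsilon)$ on bounded sets. Thus these indices contribute $\lambda_j\kappa_j(h)$ to $K$ and nothing to $\Psi$, and the condition $k<n$ becomes $E\ne\{0_n\}$.

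The idea of obtaining a limit law by magnifying a lattice until it becomes random is taken from work such as [9] and [15]. The derivation of invariance from a law of large numbers, in Lemma 6.1, follows Chaika and Eskin [7, sect. 3]; see [10] for affine lattices in the plane.

Table 6.1 lists the conclusions for small $h$.

TABLE 6.1. *Effect of rounding the constraints, with $\varepsilon=h^{(n+1)/(2n+2-d)}$.*

| Hypotheses on $\pi$ | Optimal value of $\pi_h$ | Optimal solutions of $\pi_h$ |
|---|---|---|
| $0_m$ is a convex combination of nonresonant points | $+\infty$ | none |
| Solvable, SS condition, (N) | $v+Kh+o(h)$ | approach the points of least $\ell_1$-norm in $F^*$ |
| Regular, all $Y_j$ badly approximable | $v+Kh+O(\varepsilon^2)$ | $x^*+O(\varepsilon)$ |
| Regular, almost all $\theta$, $h=\beta^{-r}$ | $v+Kh-\varepsilon^2\Phi$ in distribution | $x^*+\varepsilon\xi^*$ in distribution |

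**7. Examples.** In all the examples, $G$ is a matrix with $n$ rows and full column rank, $y\in\mathbb R^n$, $T$ is a unit sphere, and

$$a_t=Gt,\qquad b_t=a_t'y-1,\qquad c=Ge_1 .$$

Then $F=\{x\mid\|G'(x-y)\|\le1\}$, the point $y$ is an SS element, and $v=c'y-1$. Moreover, $L=1$ and $(c;v)=p_{e_1}$.

EXAMPLE 7.1. *A problem that is not Hwp and is regularized by rounding.* Let $G$ be $3\times2$. Then $F$ is a cylinder, and $F^*=\{x\mid G'(x-y)=-e_1\}$ is a line.

Take $u$ outside the range of $G$ and $\rho>0$. Replace $a_t$, $b_t$, and $c$ by $a_t-\rho u$, $b_t-\rho u'y$, and $c-2\rho u$. In the variables $\zeta:=G'(x-y)$ and $\tau:=\rho u'(x-y)$, the new problem minimizes $(c-2\rho u)'y+\zeta_1-2\tau$ subject to $\|\zeta\|\le1-\tau$. Its value is $(c-2\rho u)'y-2$, which tends to $v-1$ as $\rho\to0$. So $\pi$ is not Hwp.

On the other hand, the tangent $(Ge_2;y'Ge_2)$ at $p_{e_1}$ has rationally independent coordinates for almost every $(G,y)$. In that case Theorem 4.1 applies. The rounded problems are Hwp for small $h$, $v_h=v+\frac12(1+\nu)h+o(h)$, and their solutions approach the points of least $\ell_1$-norm on the line $F^*$.

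EXAMPLE 7.2. *Ellipsoids.* Let $G$ be $n\times n$, with $n\ge2$. Here $x^*=y-(G')^{-1}e_1$, $g(t)=1-e_1't$, $k=1$, and $d=n-1$. Conditions (R1)–(R3) hold, and (R4) holds on an open set of pairs $(G,y)$ of full measure. On that set the map $(G,y)\mapsto\theta$ is a submersion. So Theorem 6.3 applies for almost every $(G,y)$, with $\varepsilon=h^{(n+1)/(n+3)}$.

For $n=2$, let $Ge_2=(1,2^{1/3})'$ and $y'Ge_2=2^{2/3}$, and suppose that $x^*$ has no zero coordinate. Then $Y_1=(2^{1/3},2^{2/3})'$ is badly approximable, since its entries and $1$ form a basis of a real cubic field. Corollary 5.3 gives, for all small $h$,

$$v_h=v+\tfrac12(1+\|x^*\|_1)h+O(h^{6/5}),\qquad x_h=x^*+O(h^{3/5}).$$

EXAMPLE 7.3. *Nonresonance cannot be dropped.* Let $n=2$, $G=I$, and $y=0_2$. Then $x^*=-e_1$ and $K=1$, and the tangent at $p_{e_1}$ is $(0,1,0)'$. If $1/h$ is an integer, rounding leaves every $b_t$ and the constraint $x_1\ge-1$ unchanged. The first coordinate of each $[a_t]_h$ is at most $1$, so $x^*$ remains feasible. Thus $v_h=v$ for these $h$, and the expansion of $v_h$ in Theorem 4.1 fails.
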